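# How Far Center-Lipschitz Conditions Can Extend the Convergence Analysis of the Newton–HSS Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros, George, Godavarma and Magreñán weakened the semi-local convergence criterion of the Newton–HSS method. In addition to the Lipschitz constant $L$, they used center-Lipschitz constants $L_h^0$ and $L_s^0$ for the Hermitian and skew-Hermitian parts of the Jacobian. We study how far these constants can take the analysis. Let $\gamma$ and $\delta$ bound the initial inverse Jacobian and residual, and let the forcing terms satisfy $\eta_k\le\eta<1$. If positive definiteness and the Lipschitz conditions hold on a ball of radius $5\gamma\delta$, we prove convergence when $(1+\eta_0)\gamma^2\delta L_h^0(K+40)\le1-\eta$. Here $K\le 4\ln(L/L_h^0)$ is the minimum of three explicit linear forms in $L_s^0/L_h^0$ and $\ln(L/L_h^0)$. We then construct real planar systems on which the method cycles. For fixed $\eta$ and $K\to\infty$, they show that the criterion is asymptotically optimal if the first step is exact, and asymptotically optimal within a factor $1+\eta$ in general. We also find the asymptotically optimal criterion for exact steps from a point with symmetric Jacobian.

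**Keywords:** Newton–HSS method; semi-local convergence; center-Lipschitz condition; lower bounds; Korn inequality

## 1. Introduction

We consider a system of equations

$$F(x)=0,\tag{1}$$

where $F$ is a continuously differentiable map from an open subset of $\mathbb R^n$ into $\mathbb R^n$. Write $F'(x)=H(x)+S(x)$, with $H(x)$ Hermitian (symmetric) and $S(x)$ skew-Hermitian. When $H(x)$ is positive definite, one can solve (1) by an inexact Newton method [5] whose inner solver is the Hermitian and skew-Hermitian splitting (HSS) iteration [3].

**Algorithm NHSS [4]**

- *Step 1:* Choose $x_0$, a shift $\alpha>0$ and forcing terms $\eta_k\in[0,\eta]$, where $\eta<1$.
- *Step 2:* At $x_k$, start from $d=0$ and repeat the sweep $d\mapsto d^+$ defined by
$$(\alpha I+H(x_k))\tilde d=(\alpha I-S(x_k))d-F(x_k),$$
$$(\alpha I+S(x_k))d^+=(\alpha I-H(x_k))\tilde d-F(x_k),$$
until the current vector $d_k$ satisfies
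$$\|F(x_k)+F'(x_k)d_k\|\le\eta_k\|F(x_k)\|.\tag{2}$$
- *Step 3:* Set $x_{k+1}=x_k+d_k$ and return to Step 2.

If $H(x_k)$ is positive definite, the sweeps converge to the Newton step for every $\alpha>0$ [3]. Thus Step 2 terminates when $\eta_k>0$. The choice $\eta_k=0$ means that the exact Newton step is taken.

Let $\|F'(x_0)^{-1}\|\le\gamma$ and $\|F(x_0)\|\le\delta$, and let $L=L_h+L_s$ be the sum of the Lipschitz constants of $H$ and $S$. Guo and Duff [7] gave a convergence criterion for NHSS that bounds $\gamma^2\delta L$. Their bound was revised in [1,2]. Argyros, George, Godavarma and Magreñán [1] also used a center-Lipschitz constant at $x_0$, which their Remark 3 splits as $L_0=L_h^0+L_s^0$. These data determine three scale-invariant numbers:

$$h=\gamma^2\delta L_h^0,\qquad \sigma=\frac{L_s^0}{L_h^0},\qquad \Lambda=\frac{L}{L_h^0}.\tag{3}$$

The earlier results leave three points open.

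(i) Criteria (12), (16) and (22) of [1] all require $h<(1-\eta)/((1+\eta)\Lambda)$. The criteria of Shen and Li [13] and of Ferreira and Svaiter [6] for general inexact Newton methods have the same dependence on the full Lipschitz constant. It is not clear whether a loss of order $\Lambda$ is needed.

(ii) For exact Newton steps there are criteria $\gamma^2\delta L_0\le c$ with an absolute constant $c$ [8,12]. They treat $H$ and $S$ alike, although positive definiteness depends only on $H$. One might hope for a criterion involving only $h$.

(iii) The criteria in [1] are only sufficient. We know of no examples that limit what can be deduced from the separate constants in (3).

Our answers are expressed through

$$K=\min\Big\{(3+\eta)\sigma,\ \ \frac{3-\eta}{2}\,\sigma+(1+\eta)\ln\Lambda,\ \ 4\ln\Lambda\Big\}.\tag{4}$$

The active term changes at $\sigma=\frac23\ln\Lambda$ and at $\sigma=2\ln\Lambda$. All hypotheses are imposed on the ball of radius $5\gamma\delta$ about $x_0$.

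The condition $h\le1/8$ guarantees that a solution exists (Theorem 1), but no positive bound on $h$ alone guarantees that NHSS finds it. The method converges if $(1+\eta_0)h(K+40)\le1-\eta$ (Theorem 2). For fixed $\eta$ and large $K$, it can cycle with $h\le(1-\eta)/(K-O(\ln K))$ (Theorem 4). If $S(x_0)=0$, the steps are exact and $\sigma$ is unrestricted, the threshold is $h=\sqrt3/(2\ln\Lambda+O(1))$ as $\Lambda\to\infty$ (Theorems 3 and 5).

The proofs use the fact that $H$ and $S$ are the strain and the rotation of a single vector field. It is classical that bounded strain controls rotation only up to a logarithm; see John [9] and Reimann [11]. The logarithmic spirals and twist fields used below go back to Michell's work on trusses [10]. We derive dimension-free estimates of this kind with the leading constants needed for (4), and we use nested twists to build cycles of NHSS.

Section 2 treats existence and Section 3 treats convergence. Section 4 contains the extremal examples, and Section 5 concludes.

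## 2. Semi-Local Analysis I: Existence

Norms are Euclidean or spectral. We write $U(x,r)$ for an open ball, $\bar U(x,r)$ for its closure, and $\ln_+t=\max\{\ln t,0\}$. Let $\gamma,\delta>0$, and let $F$ be $C^1$ on $U(x_0,5\gamma\delta)$. The conditions $(\mathcal C)$ are the following, for all $x,y$ in this ball.

$(\mathcal C_1)$ $\|F'(x_0)^{-1}\|\le\gamma$ and $\|F(x_0)\|\le\delta$.

$(\mathcal C_2)$ $\|H(x)-H(x_0)\|\le L_h^0\|x-x_0\|$, where $L_h^0>0$.

$(\mathcal C_3)$ $\|S(x)-S(x_0)\|\le L_s^0\|x-x_0\|$.

$(\mathcal C_4)$ $\|H(x)-H(y)\|\le L_h\|x-y\|$ and $\|S(x)-S(y)\|\le L_s\|x-y\|$, where $L=L_h+L_s\ge L_h^0$.

$(\mathcal C_5)$ $H(x)$ is positive definite.

The results of Sections 2 and 3 also apply to $\mathbb C^n$, viewed as $\mathbb R^{2n}$.

In the lemmas and proofs of these two sections, we replace $F(x)$ by $F(x_0+\gamma\delta x)/\delta$ and $\alpha$ by $\gamma\alpha$. Then

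$$x_0=0,\quad\gamma=\delta=1,\quad L_h^0=h,\quad L_s^0=\sigma h,\quad L=\Lambda h.$$

We may assume $n\ge2$, replacing a scalar map by $(x,y)\mapsto(F(x),y)$. Put

$$A=F'(0),\qquad G(x)=F(x)-F(0)-Ax.$$

We begin in the plane, with polar coordinates $(r,\theta)$ and unit vectors $e_r,e_\theta$.

**Lemma 1.** *Let $g$ be a planar $C^1$ vector field on a neighborhood of $\bar U(0,R)$, with $g(0)=0$. Suppose that the symmetric part $E$ of $g'$ satisfies $\|E(z)\|\le\omega(\|z\|)$, where $\omega$ is continuous and nondecreasing. Write $g=r(ae_r+be_\theta)$ and set*

$$M(r)=\max_\theta(|a|+|b|),\qquad\beta(r)=\frac1{2\pi}\int_0^{2\pi}b\,d\theta.$$

*Then, for $0<\rho\le r\le R$:*

(i) $M(r)\le M(\rho)+2\int_\rho^r\omega(s)\,ds/s$;

(ii) $|\beta(r)-\beta(\rho)|\le2\int_\rho^r\omega(s)\,ds/s$;

(iii) $\|g(z)\|\le r(|\beta(r)|+4\omega(r))$ *whenever $\|z\|=r$.*

**Proof.** Differentiation gives

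$$E_{rr}=\partial_r(ra),\qquad E_{\theta\theta}=a+\partial_\theta b,\qquad2E_{r\theta}=r\partial_rb+\partial_\theta a.\tag{5}$$

(i) Let $E_\pm=\frac12(E_{rr}+E_{\theta\theta})\pm E_{r\theta}$. These are the values of the quadratic form $E$ at $(e_r\pm e_\theta)/\sqrt2$, so $|E_\pm|\le\omega$. Put $w_\pm=a\pm b$. By (5), along any spiral $\theta=\theta_0\pm\ln r$,

$$\frac{d}{dr}(rw_\pm)=2E_\pm-w_\mp.$$

Every point lies on a spiral of each family, and $\max\{|w_+|,|w_-|\}=|a|+|b|$. Hence

$$rM(r)\le\Phi(r):=\rho M(\rho)+\int_\rho^r(M(s)+2\omega(s))\,ds.$$

It follows that $(\Phi/r)'\le2\omega/r$. Integration gives (i).

(ii) Averaging the last identity in (5) over $\theta$ gives $|r\beta'(r)|\le2\omega(r)$.

(iii) The first identity gives $|a|\le\omega(r)$. The second then gives $|\partial_\theta b|\le2\omega(r)$. The mean angular distance from a point of the circle is $\pi/2$, so $|b-\beta(r)|\le\pi\omega(r)$. Finally, $\sqrt{1+\pi^2}<4$. □

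**Lemma 2.** *Under $(\mathcal C_2)$, we have $\|G(x)\|\le2h\|x\|^2$ for $\|x\|<5$.*

**Proof.** Choose a two-dimensional subspace $P$ containing $x$ and $G(x)$, with orthogonal projection $\Pi$. The field $g=\Pi G|_P$ satisfies Lemma 1 with $\omega(s)=hs$. Since $g'(0)=0$, we have $M(\rho)\to0$ as $\rho\to0$. Thus $M(r)\le2hr$, and $\|G(x)\|=\|g(x)\|\le2h\|x\|^2$. □

**Theorem 1.** *Assume $(\mathcal C_1)$, $(\mathcal C_2)$ and $h\le1/8$. Then $F$ has a zero $x_*$ with*

$$\|x_*-x_0\|\le t_*\gamma\delta,\qquad t_*=\frac{2}{1+\sqrt{1-8h}}.$$

*Under these two conditions, $1/8$ cannot be replaced by a larger number.*

**Proof.** The number $t_*\le2$ is the smaller root of $1+2ht^2=t$. By Lemma 2, the map $x\mapsto-A^{-1}(F(0)+G(x))$ takes $\bar U(0,t_*)$ into itself. Brouwer's theorem gives a fixed point, which is a zero of $F$.

Now let $h>1/8$. On $\mathbb R^2=\mathbb C$, take $x_0=0$ and

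$$F(z)=1+\varepsilon z+i\phi(|z|)z,\qquad
\phi(r)=\begin{cases}1-2hr,&r\le1/(4h),\\ 1/(8hr),&r\ge1/(4h).\end{cases}$$

This map is $C^1$ and $F'(0)=\varepsilon+i$, so $(\mathcal C_1)$ holds with $\gamma=\delta=1$. By (5), $\|H(z)-H(0)\|=|z|\,|\phi'(|z|)|/2\le h|z|$. Since $0\le r\phi(r)\le1/(8h)$,

$$|F(z)|\ge1-\frac1{8h}-\varepsilon|z|.$$

Given any ball, $F$ therefore has no zero in it for small $\varepsilon>0$. □

The Jacobian in this example is positive definite at $x_0$, but not throughout the ball. We do not claim that $1/8$ is optimal when $(\mathcal C_5)$ is added.

## 3. Semi-Local Analysis II: Convergence

Define

$$\lambda=\ln\Lambda,\qquad\kappa=\min\{\sigma,2\lambda\},\qquad\tau=\min\{2\kappa,\ \lambda+\kappa/2\}.$$

Considering the cases $\sigma\le2\lambda$ and $\sigma\ge2\lambda$ separately gives

$$K=(1-\eta)\kappa+(1+\eta)\tau,\qquad\kappa\le\tau\le2\kappa,\qquad2\tau-\kappa\le2\lambda.\tag{6}$$

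The main estimate is part (ii) of the next lemma. The increment of $G$ and the linearization error depend on complementary ranges of scales, so their sum costs only one logarithm.

**Lemma 3.** *Assume $(\mathcal C_2)$–$(\mathcal C_4)$. Let $x,y\in\bar U(0,T)$ and $r=\|y-x\|>0$, with $T+\max\{T,r\}<5$. Put*

$$Q=G(y)-G(x),\qquad R=F(y)-F(x)-F'(x)(y-x).$$

*Then:*

(i) $\|G'\|\le hT(\kappa+8)$ *on $\bar U(0,T)$;*

(ii) $\|Q\|+\|R\|\le hTr(2\lambda+22)$;

(iii) $\|R\|\le hTr(\tau+16)$.

**Proof.** (i) It suffices to estimate $G'$ at the arbitrary point $x\in\bar U(0,T)$. Let $W=S(x)-S(0)$. Take any plane $P$ through the origin, with orthonormal basis $e_1,e_2$ and orthogonal projection $\Pi$. The field

$$g(z)=\Pi\big(G(x+z)-G(x)\big),\qquad z\in P,$$

satisfies Lemma 1 with $\omega(s)=h(T+s)$.

A constant vector has zero mean tangential component on a circle. Also, the mean of $\|x+z\|^2$ over the circle $\|z\|=T$ is $\|x\|^2+T^2$. Lemma 2 therefore gives $|\beta(T)|\le4hT$. By Lemma 1(ii),

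$$|\beta(s)|\le hT\big(2\ln(T/s)+6\big),\qquad0<s\le T.\tag{7}$$

The mean of $\langle G'(x)e_r,e_\theta\rangle$ is $\langle We_1,e_2\rangle$. Since $G'$ is $\Lambda h$-Lipschitz,

$$|\beta(s)-\langle We_1,e_2\rangle|\le\Lambda hs/2.$$

Take $s=T/\Lambda$ and maximize over orthonormal pairs. As $W$ is skew-symmetric, this gives

$$\|S(x)-S(0)\|\le hT(2\lambda+7).\tag{8}$$

Together with $(\mathcal C_2)$ and $(\mathcal C_3)$, this proves (i).

(ii) Write $\hat Q=\|Q\|/(hTr)$ and $\hat R=\|R\|/(hTr)$. Note that $r\le2T$. We claim that

$$\hat Q\le\kappa+8,\qquad\hat Q\le2\ln\frac{2T}{r}+14,\qquad\hat R\le2\ln_+\frac{\Lambda r}{2T}+8.\tag{9}$$

The first bound follows by integrating (i) along the segment from $x$ to $y$.

For the second, if $r\le T$, choose $P$ containing $y-x$ and $Q$, and apply (7) and Lemma 1(iii). If $r>T$, Lemma 2 gives $\|Q\|\le4hT^2$, so $\hat Q\le4$.

For the third, choose $P$ containing $y-x$ and $R$. Apply Lemma 1 to $\tilde g(z)=g(z)-\Pi Wz$, whose derivative has the same symmetric part as $g'$. We have

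$$\|\tilde g(z)\|\le\big(hT+\Lambda h\|z\|/2\big)\|z\|.$$

With $\rho=\min\{r,2T/\Lambda\}$, this gives $M(\rho)\le2\sqrt2\,hT\le3hT$. Hence

$$M(r)\le3hT+2hT\ln(r/\rho)+2hr\le hT\Big(2\ln_+\frac{\Lambda r}{2T}+7\Big).$$

Since $R=\tilde g(y-x)-\Pi(H(x)-H(0))(y-x)$, the third bound follows.

If $r\le2T/\Lambda$, add the first and third bounds in (9). Otherwise add the second and third. In both cases we obtain (ii).

(iii) Since $R=Q-G'(x)(y-x)$, we have $\hat R\le\hat Q+\kappa+8$. With (9), this gives $\hat R\le2\kappa+16$. With (ii), it gives $2\hat R\le2\lambda+\kappa+30$. These two bounds imply (iii). □

**Theorem 2.** *Assume $(\mathcal C)$, $0\le\eta_k\le\eta<1$ for all $k$, and*

$$(1+\eta_0)\,h\,(K+40)\le1-\eta.\tag{10}$$

*Then every sequence $x_{k+1}=x_k+d_k$ satisfying (2) remains in $U(x_0,\frac94\gamma\delta)$ and converges to a zero of $F$. In particular, Algorithm NHSS is well defined and converges for every $\alpha>0$.*

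**Proof.** Set

$$u=(1+\eta_0)h,\qquad T=(1+\eta_0)(1+5u),\qquad f=\eta_0+2u(1+\eta_0).$$

Then $u\le1/40$, $T<9/4$ and $f<11/10$. By (2) and Lemma 2, $\|x_1\|\le1+\eta_0<T$ and $\|F(x_1)\|\le f$. On the sphere $\|x\|=T$, Lemma 2 gives

$$\|F(x)\|\ge T-2hT^2-1=(1+\eta_0)\big(1+5u-2u(1+5u)^2\big)-1>f.\tag{11}$$

Put $\mu=hT(\kappa+8)$ and $\nu=hT(\tau+16)$. By (6) and (10),

$$(1-\eta)\mu+(1+\eta)\nu\le u(1+5u)(K+32)\le u(K+37)\le1-\eta-3u.\tag{12}$$

Since $\mu\le\nu$, this implies $\mu\le(1-\eta)/2$.

Suppose that $k\ge1$, $\|x_k\|<T$ and $\|F(x_k)\|\le f$. Lemma 3(i), the Banach lemma and (2) give

$$\|d_k\|\le\frac{1+\eta}{1-\mu}\|F(x_k)\|\le2\|F(x_k)\|.\tag{13}$$

In particular, $T+\|d_k\|<5$. For every $t\in[0,1]$ with $\|x_k+td_k\|\le T$, Lemma 3(iii) and (12) give

$$\|F(x_k+td_k)\|\le\Big(1-t(1-\eta)+t\nu\frac{1+\eta}{1-\mu}\Big)\|F(x_k)\|\le(1-3ut)\|F(x_k)\|.$$

By (11), the segment from $x_k$ to $x_{k+1}$ cannot meet the sphere of radius $T$. Therefore $\|x_{k+1}\|<T$ and $\|F(x_{k+1})\|\le(1-3u)\|F(x_k)\|$, which completes the induction.

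The residuals decrease geometrically, so the steps are summable by (13). The limit is a zero of $F$. □

**Remark 1.** (a) If $\Lambda\ge57$, then $K+40\le4\ln\Lambda+40\le\Lambda$. In that range each of the inequalities (12), (16) and (22) of [1] implies (10). For small $\Lambda$ the earlier criteria can be better, and they can use a smaller ball.

(b) For smooth $F$, the classical compatibility identity of linear elasticity reads

$$\langle S'(x)[w]u,v\rangle=\langle H'(x)[u]w,v\rangle-\langle H'(x)[v]w,u\rangle.$$

It follows from the symmetry of $F''$. By mollification, if $H$ is $L_h$-Lipschitz on a ball, then $S$ is $2L_h$-Lipschitz there. Thus, with $L_h^0\le L_h$, Theorem 2 needs no hypothesis on the variation of $S$ when

$$(1+\eta_0)\gamma^2\delta L_h^0\big(4\ln(3L_h/L_h^0)+40\big)\le1-\eta.$$

The leading constant improves when the initial Jacobian is symmetric and the steps are exact.

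**Theorem 3.** *Assume $(\mathcal C)$, $S(x_0)=0$, $\eta_k=0$ for all $k$, and*

$$h(\ln\Lambda+22)\le\frac{\sqrt3}{2}.\tag{14}$$

*Then the iterates are well defined and converge to a zero of $F$.*

**Proof.** Here $h<1/25$, so $1+2h(1+3h)^2\le1+3h$. By Theorem 1 and Lemma 2, there is a zero with $\|x_*\|\le1+3h$ and $\|G(x_*)\|\le3h$.

The matrix $A$ is symmetric and $A\ge I$. Hence $|v|_A:=\langle Av,v\rangle^{1/2}\ge\|v\|$. Since $x_1-x_*=A^{-1}G(x_*)$, we have $|x_1-x_*|_A\le3h$.

Set $T=1+6h$, $\varepsilon=hT<1/20$ and $\xi=\varepsilon(2\lambda+22)$. By (14),

$$\xi+11\varepsilon=h(1+6h)(2\lambda+33)\le h(2\lambda+33+6\sqrt3)\le\sqrt3.$$

Using $\varepsilon<1/20$, we obtain

$$1+\xi^2\le1+(\sqrt3-11\varepsilon)^2<(2-9\varepsilon)^2.\tag{15}$$

Suppose that $e=x_k-x_*$ satisfies $0<|e|_A\le3h$, and let $e^+=x_{k+1}-x_*$. Take $x=x_k$ and $y=x_*$ in Lemma 3. The Newton equation gives

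$$F'(x_k)e^+=R,\qquad F'(x_k)(e-e^+)=Ae-Q.\tag{16}$$

Divide $e,e^+,Q,R$ by $|e|_A$, keeping their names. Lemma 3(ii) and the bound $\|H-A\|\le\varepsilon$ on $\bar U(0,T)$ give

$$\|Q\|+\|R\|\le\xi,\qquad|\langle Q,e\rangle|\le\varepsilon,\qquad|\langle R,e\rangle|\le2\varepsilon.$$

Write $e^+=ce+w$ with $\langle Ae,w\rangle=0$. Put $s=|w|_A$ and $t=|e^+|_A=\sqrt{c^2+s^2}$. Pair the first equation in (16) with $e^+$ and the second with $e-e^+$. This yields

$$t^2\le\|R\|s+\varepsilon(t^2+2t),\qquad t^2\le c+\|Q\|s+\varepsilon\big((1+t)^2+1+t\big).$$

Adding these and using $c+\xi s\le t\sqrt{1+\xi^2}$, we get

$$2t^2-t\sqrt{1+\xi^2}-\varepsilon(2t^2+5t+2)\le0.$$

This convex quadratic is negative at $0$ and, by (15), positive at $1$. Thus $t\le t_0$ for some $t_0<1$ independent of $k$. By induction, the errors decrease geometrically in $|\cdot|_A$. □

## 4. Special Cases and Extremal Examples

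Identify $\mathbb R^2$ with $\mathbb C$. Multiplication by $A\in\mathbb C$ has Hermitian part $\operatorname{Re}A$ and skew-Hermitian part $i\operatorname{Im}A$. In this section the initial point of the planar examples is $x_0=1$, and the solution is $0$.

The construction uses two levels of twists. One twist around the solution sets the values of $F$ on a prescribed cycle. Smaller twists around the cycle points then set the Jacobians without changing those values.

**Lemma 4.** *Let $|A|=1$, $\operatorname{Re}A\ge h>0$ and $N\in\{2,6\}$. Let $0<\rho\le\min\{h/16,e^{-5}\}$ and $\ln(\rho\Lambda)\ge9$. Suppose that real numbers $b_1,b_2,p$ satisfy*

$$|b_1|\le2h\Big(\ln\frac1\rho-4\Big),\qquad|b_2|\le2h(1-2\rho)\big(\ln(\rho\Lambda)-8\big),\qquad0\le p\le h(1-2\rho),\tag{17}$$

*and that $c:=\max\{|b_1|,|b_1+b_2|\}\le1$. Then there is a map $F$ satisfying $(\mathcal C)$ on the whole plane with*

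$$x_0=1,\quad\gamma=\delta=1,\quad L_h^0=h,\quad L_s^0=c+2h,\quad L=\Lambda h,$$

*and having the following properties:*

(i) *$\|H(z)-(\operatorname{Re}A)I\|\le h(1-2\rho)$ everywhere, and $0$ is the only zero of $F$;*

(ii) *$F(1)=A(1-\rho)$ and $F'(1)=A$;*

(iii) *with $v_j=\rho e^{2\pi ij/N}$, on a neighborhood of $\bar U(v_j,10/\Lambda)$,*

$$F(z)=(A+ib_1)v_j+\big(A-p+i(b_1+b_2)\big)(z-v_j).$$

**Proof.** *The building block.* For $m\ge1$, let $\psi_m$ equal $0$ on $(-\infty,0]$ and $1$ on $[m+2,\infty)$, with

$$\psi_m'(t)=c_m(1-e^{-t})(1-e^{t-m-2}),\qquad0\le t\le m+2.$$

The product of the two brackets is at least $1-e^{-t}-e^{t-m-2}$, so its integral exceeds $m$. The normalizing constant thus satisfies $c_m<1/m$. The derivative $\psi_m'$ is continuous on $\mathbb R$, and on $(0,m+2)$,

$$0\le\psi_m'\le\frac{1-e^{-t}}m,\qquad|\psi_m''|\le\frac1m.$$

Define $V_{R,m}(z)=\psi_m(\ln(R/|z|))z$. It vanishes for $|z|\ge R$ and equals $z$ for $|z|\le Re^{-m-2}$. Its Jacobian is

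$$V_{R,m}'=\psi_mI-\psi_m'e_re_r^{\mathsf T}.$$

This matrix is symmetric and has norm at most $1$. On the transition annulus, its derivative in any unit direction has norm at most $3/(m|z|)$. The Jacobian of $iV_{R,m}$ has skew part $i(\psi_m-\psi_m'/2)$, and its symmetric part has norm $\psi_m'/2$.

*The map.* Set

$$m_1=\ln\frac1{4\rho}-2,\qquad m_2=\ln(\rho\Lambda)-8,\qquad\rho'=\frac\rho2e^{-m_2-2}=\frac{e^6}{2\Lambda}.$$

Then $m_1,m_2\ge1$, $|b_1|\le2hm_1$ and $|b_2|\le2h(1-2\rho)m_2$. With $\chi(z)=\max\{1-4|z-1|^2,0\}^2$, define

$$F(z)=Az-A\rho\chi(z)+ib_1V_{1/2,m_1}(z)+\sum_{j=0}^{N-1}\Big[ib_2V_{\rho/2,m_2}(z-v_j)-pV_{\rho',1}(z-v_j)\Big].$$

The discs $U(v_j,\rho/2)$ are disjoint. They lie in $U(0,2\rho)$, where $V_{1/2,m_1}(z)=z$. Since $\rho'e^{-3}>10/\Lambda$, we obtain (ii), (iii) and $F(0)=0$.

*The center conditions.* There are three regions to check, and $F'=A$ elsewhere.

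If $|z-1|\le1/2$, then $\|F'(z)-A\|\le16\rho|z-1|\le h|z-1|$.

If $2\rho\le|z|\le1/2$, the symmetric part of $F'(z)-A$ has norm at most $h(1-2|z|)\le h|z-1|$. Also,

$$|b_1|\psi_{m_1}\le\min\Big\{c,\ 2h\ln\frac1{2|z|}\Big\}.$$

Combining these two bounds with weights $1-|z|$ and $|z|$ gives $|b_1|\psi_{m_1}\le c(1-|z|)+h/e$. The skew part therefore has norm at most

$$\max\{|b_1|\psi_{m_1},h\}\le c(1-|z|)+h\le(c+2h)|z-1|.$$

If $|z|\le2\rho$, at most one term of the sum contributes to the symmetric part. Its norm is at most $h(1-2\rho)\le h|z-1|$. Since $|b_1+b_2\psi_{m_2}|\le c$ and $2c\rho\le h/8$, the skew part has norm at most

$$c+h(1-2\rho)\le(c+2h)(1-2\rho)\le(c+2h)|z-1|.$$

This proves $(\mathcal C_2)$, $(\mathcal C_3)$ and the bound in (i). In particular, $H\ge2\rho hI$ everywhere. Hence $(\mathcal C_5)$ holds and the zero is unique.

*The Lipschitz condition.* The Jacobian is continuous and piecewise smooth. The second derivatives of the nonlinear terms are nonzero on disjoint regions. For the four types of terms, their norms are at most

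$$32\rho,\qquad\frac{3h}{\rho},\qquad\frac{6h}{\rho'},\qquad\frac{3e^3h}{\rho'}.$$

Each is at most $61h/\rho'<\Lambda h/2$. Thus $(\mathcal C_4)$ holds with $L_h=L_s=\Lambda h/2$. □

One choice of the parameters covers all three terms of (4).

**Theorem 4.** *Let $\eta\in[0,1)$, $\sigma\ge0$ and $\Lambda\ge1$. Put*

$$\Delta=8\ln\frac{K+1}{1-\eta}+120,$$

*and suppose that $K\ge2\Delta$. There are a shift $\alpha>0$ and a map $F:\mathbb R^2\to\mathbb R^2$ with the following properties. The map has a unique zero and satisfies $(\mathcal C)$ on the whole plane with the given $\sigma,\Lambda$ and with*

$$h\le\frac{1-\eta}{K-\Delta}.$$

*For every $\eta_0\le\min\{\eta,10/\Lambda\}$, Algorithm NHSS with $\eta_k=\eta$ for $k\ge1$ tends to an attracting cycle of period two.*

**Proof.** *Choice of parameters.* Let $D=\Delta/4$ and $\vartheta=1-D/\kappa$. By (6), $2\kappa\le K\le4\kappa$. Hence

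$$0<K-\Delta\le\vartheta K\le K-1.$$

Define $h\in(0,1)$ by $\vartheta hK=(1-\eta)s$, where $s=\sqrt{1-h^2}$. Then $h\le(1-\eta)/(K-\Delta)$. Moreover,

$$\frac1h\le1+\frac{\vartheta K}{1-\eta}\le\frac K{1-\eta},\qquad\text{so}\qquad\ln\frac1h\le\frac D2-15.\tag{18}$$

In Lemma 4 take $N=2$ and

$$A=h+is,\quad b_1=\vartheta h(\tau-\kappa),\quad b_2=-\vartheta h\tau,\quad p=\frac{1+\eta}2h,\quad\rho=h\exp\Big(-5-\frac{b_1}{2h}\Big).$$

*Hypotheses of Lemma 4.* By (6), $b_1\ge0$, $c=\vartheta h\kappa\le1/2$ and $|b_2|\le1$. Also, $c+2h=h(\kappa-D+2)\le\sigma h$, so $\sigma h$ is an admissible value of $L_s^0$.

The upper bounds on $\rho$ and $b_1$ follow from the definition of $\rho$. The bound on $p$ holds because $4\rho\le h\le1-\eta$. Next, (6) and $\kappa\le2\lambda$ give

$$\frac{b_1+|b_2|}{2h}=\frac{\vartheta(2\tau-\kappa)}2\le\vartheta\lambda\le\lambda-\frac D2.$$

With (18), this yields

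$$\ln(\rho\Lambda)=\lambda-\ln\frac1h-5-\frac{b_1}{2h}\ge\frac{|b_2|}{2h}+10.$$

In particular, $\ln(\rho\Lambda)\ge9$. The bound on $b_2$ in (17) follows, since $\rho|b_2|/h\le e^{-5}\le2(1-2\rho)$. Thus Lemma 4 applies.

*The orbit.* Let $s_1=s+b_1$. By (6),

$$(1-\eta)s_1=\vartheta h\big(K+(1-\eta)(\tau-\kappa)\big)=2\vartheta h\tau=-2b_2.$$

For $v=\pm\rho$ and $|z-v|\le10/\Lambda$, we therefore have

$$F(z)=(h+is_1)v+J(z-v),\qquad J=\frac{1-\eta}2h+i\frac{1+\eta}2s_1.$$

Choose $\alpha=(1+\eta)h/2$. One HSS sweep from zero gives $d=-F(z)/B$, where

$$B=\frac{(\alpha+\operatorname{Re}J)(\alpha+i\operatorname{Im}J)}{2\alpha}=\frac{h+is_1}2.$$

Its relative residual is $|\zeta|$, where

$$\zeta=1-\frac JB=\eta\,\frac{h-is_1}{h+is_1}.$$

As $|\zeta|=\eta$, the first sweep passes the test (2). The outer step is then

$$z\longmapsto z-\frac{F(z)}B=-v+\zeta(z-v).$$

It maps each of the discs $\bar U(\pm\rho,10/\Lambda)$ into the other and multiplies the distance to the center by $\eta$. Finally, Lemma 4(ii) and (2) give $|x_1-\rho|\le\eta_0\le10/\Lambda$. Hence the iterates tend to the cycle $\{\rho,-\rho\}$. □

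Let $h^*(\sigma,\Lambda,\eta)$ be the supremum of the numbers $\bar h$ for which $(\mathcal C)$ and $h\le\bar h$ guarantee convergence of NHSS to a zero. The guarantee must hold in every dimension, for every shift, and for all forcing terms in $[0,\eta]$. Define $h_0^*$ in the same way with the restriction $\eta_0=0$.

**Corollary 1.** *Fix $\eta\in[0,1)$. Both $h^*$ and $h_0^*$ are of order $1/(K+1)$, uniformly in $\sigma\ge0$ and $\Lambda\ge1$. If $K\ge2\Delta$, then*

$$\frac{1-\eta}{K+40}\le h_0^*\le\frac{1-\eta}{K-\Delta},\qquad\frac{1-\eta}{(1+\eta)(K+40)}\le h^*\le\frac{1-\eta}{K-\Delta}.$$

*In particular, $h_0^*\sim(1-\eta)/K$ as $K\to\infty$.*

**Proof.** The lower bounds hold for all $K$ by Theorem 2. The upper bounds follow from Theorem 4.

The remaining values of $K$ form a bounded set, so a uniform upper bound suffices for them. Take $F(x)=\arctan x$ and $x_0=2$, with $\gamma=5$, $\delta=\arctan2$ and $L_h^0=3\sqrt3/8$. Then $(\mathcal C)$ holds for every $\sigma\ge0$ and $\Lambda\ge1$, with $h<20$. Exact Newton steps increase $|x_k|$, because $(1+x^2)\arctan|x|>2|x|$ for $|x|\ge2$. Thus $h^*\le h_0^*\le20$. □

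The last example matches Theorem 3. Its initial Jacobian is the identity, and its inner solves are exact whatever the forcing terms.

**Theorem 5.** *Let $\ln\Lambda\ge17$ and*

$$h=\frac{\sqrt3}{2(\ln\Lambda-13)}.$$

*There is a planar map with a unique zero that satisfies $(\mathcal C)$ on the whole plane with these $h,\Lambda$ and some $\sigma$, and for which $F'(x_0)=I$ and $\|H(z)-I\|\le h$ everywhere. With $\alpha=1$ and arbitrary forcing terms in $[0,1)$, every inner solve of NHSS is exact after one sweep, and $x_1,x_2,\ldots$ cycle through the vertices of a regular hexagon.*

**Proof.** Put $m=(\ln\Lambda-13)/3=1/(2\sqrt3h)>1$. In Lemma 4 take

$$N=6,\quad A=1,\quad b_1=-\frac1{\sqrt3},\quad b_2=\frac2{\sqrt3},\quad p=0,\quad\rho=e^{-4-m}.$$

We have $\rho\le e^{-5}/m\le\min\{h/16,e^{-5}\}$ and $\ln(\rho\Lambda)=2m+9$. Also, $c=1/\sqrt3$, $|b_1|=2hm$ and

$$|b_2|=4hm\le2h(1-2\rho)(2m+1),$$

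because $2\rho(2m+1)\le6e^{-5}<1$. Thus the lemma applies.

At $x_0=1$ and at each $v_j$, we have $H=I=\alpha I$. The first sweep therefore gives the exact Newton step at these points. Hence $x_1=\rho=v_0$, and the step from $v_j$ leads to

$$v_j-\frac{1-i/\sqrt3}{1+i/\sqrt3}\,v_j=(1-e^{-i\pi/3})v_j=e^{i\pi/3}v_j.$$

This is the next vertex of the hexagon. □

**Remark 2.** (a) The constants in Theorems 4 and 5 are valid on the whole plane, and hence on every subset. Restricting the domain, as in Remark 3(b) of [1], may reduce the constants of a particular map. It cannot produce a criterion in those constants that exceeds the bounds above.

(b) Here the inner loop is stopped by (2) alone, whereas [1,7] also impose a lower bound on the number of sweeps. Extra sweeps leave the cycles unchanged in Theorem 5 and in the case $\eta=0$ of Theorem 4. If a strict inequality is used in (2), Theorem 4 gives the same cycle with a small positive $\eta_0$ and any $\eta_k\in(\eta,1)$ for $k\ge1$.

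## 5. Conclusions

For real systems satisfying $(\mathcal C)$ on $U(x_0,5\gamma\delta)$, we have shown the following.

(a) The factor $L/L_h^0$ in the criteria of [1] can be replaced by $K+40\le4\ln(L/L_h^0)+40$.

(b) For fixed $\eta$, no criterion in the same constants can improve on this by more than a bounded factor. As $K\to\infty$, all three terms of (4) are asymptotically exact when the first step is exact. For an arbitrary first step, a factor between $1$ and $1+\eta$ remains undetermined.

(c) With $L_s^0$ unrestricted, existence follows from $\gamma^2\delta L_h^0\le1/8$, but a convergence guarantee requires the logarithm. For exact steps, the critical value of $\gamma^2\delta L_h^0\ln(L/L_h^0)$ tends to $1/4$ as $L/L_h^0\to\infty$. If the initial Jacobian is symmetric, it tends to $\sqrt3/2$.

We have not optimized the additive constants. The extremal maps are not holomorphic, and we make no optimality claim for holomorphic systems.
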